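# The experiment length needed for an accurate data-based image representation of stable continuous-time LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact data, the continuous-time fundamental lemma recovers a linear system from an arbitrarily short experiment. We determine how long the experiment must be when the data are noisy. The plant is stable, has one input and one output, has order at most $n$, and starts in an unknown state. Its gain and the $L^2$ norm of its free response are at most $R\le\infty$. The input has $L^2$ norm at most one, and the output error has $L^2$ norm at most $\varepsilon\ll R$. To predict the normalized step response over a horizon $\tau$ with error $O(\varepsilon)$, a length of order $\tau n\min\{n,\log(R/\varepsilon)\}$ is necessary, whatever the input and the algorithm. This length is also sufficient, using a delayed step and a convex program. We further find the exact exponent of the optimal noise amplification when the horizon is short relative to the experiment and the amplification is superpolynomial in $n$. The exponent is an elliptic integral, obtained from a sharp extrapolation inequality for exponential sums.

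## 1. Introduction

The fundamental lemma of Willems et al. [1] describes the trajectories of a controllable linear time-invariant (LTI) system by one sufficiently exciting trajectory. Its continuous-time version [2] holds on every interval, however short. Othmane, Schmitz, Worthmann and Flaßkamp [3] turn this description into an image representation and compute it from filtered noisy data. Reis, Schmitz and Worthmann [4] extend the construction to several outputs. In the simulations of [3], the accuracy of predicted responses from rest depends strongly on the experiment. The design of inputs that guarantee a prescribed accuracy is left open there.

Quantitative fundamental lemmas in discrete time [5, 6] bound singular values of data matrices, with constants that depend on the plant. Noisy continuous-time data are used for control in [7], and the duration of experiments for robust stabilization is studied in [8]. Worst-case identification theory provides length bounds for finite impulse responses [9]. To our knowledge, the best accuracy attainable from an experiment of given length, for a plant of given order in an unknown state, has not been determined.

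In this paper, we address this question for stable single-input single-output plants and output errors of bounded energy. Let $T\ge8\tau$ be the length of the experiment, let $L=\log(R/\varepsilon)$, and let $\mathcal E$ be the smallest worst-case prediction error over all inputs and algorithms.

First, we show that $\log(\mathcal E/\varepsilon)$ equals
$$\min\Big\{L,\ \sqrt{n\min\{n,L\}\,\tau/T}\Big\}$$
up to absolute multiplicative and additive constants (Theorem 5). Thus the horizon and the order *multiply* in the required length. Without a gain bound, that length is of order $n^2\tau$. No pole separation, stability margin, or controllability or observability margin enters. As in [3], the representation is obtained by convolving the data with a kernel. Here a convex program selects the kernel, using neither $n$ nor $R$ (Theorem 3).

Second, we determine the exponent with its exact constant, provided that $\tau/T\to0$ and the amplification is superpolynomial in $n$ (Theorem 9 and Corollary 10). For $R=\infty$, it is $(4+o(1))\,n\sqrt{\tau/T}$.

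The second result rests on an extrapolation inequality for exponential sums (Proposition 7). Such inequalities go back to Turán [10]; see also [11, 12, 13]. For purely imaginary exponents, growth of Chebyshev type, up to a constant factor in the exponent, appears in [14]. Proposition 7 gives the exact exponent for arbitrary stable modes, and it accounts for a bound on the total energy.

Several tools come from earlier work. Fitting a reproducing filter by convex optimization is an idea of Nemirovski and coauthors [15, 16]; see [17] for prefiltering in identification. The product filter in Lemma 2 follows a device of Halász, cf. [10, 12]. The appendices use symmetrization in the spirit of [18] and a standard discretization of potentials [19].

The paper is organized as follows. Section 2 states the problem. Section 3 constructs the representation and determines the required length. Section 4 gives the exact exponent, and Section 5 concludes. Two longer proofs are in the appendices.

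**Notation.** We write $\|\cdot\|_{(\alpha,\beta)}$ for the norm of $L^2(\alpha,\beta)$, $x_+=\max\{x,0\}$, and $|E|$ for Lebesgue measure. The letters $c,K$ denote positive absolute constants that may change from line to line, while $c_\eta,K_\eta$ may depend on $\eta$. In convolutions, signals are extended by zero. A *filter* is a distribution $g$ supported in $[0,\infty)$ whose Laplace transform $\hat g$ is bounded and holomorphic on $\operatorname{Re}s>0$. Its norm as a convolution operator on $L^2$ is $\|\hat g\|_\infty$.

## 2. Setting and problem description

### 2.1. Linear time-invariant systems

Consider the real single-input single-output system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0 .$$
We call $(A,B,C,D,x_0)$ a *plant*. The class $\mathcal P(n,R)$ consists of all plants with state dimension at most $n$, Hurwitz matrix $A$, and
$$\sup_{\omega\in\mathbb R}|D+C(i\omega I-A)^{-1}B|\le R,\qquad \|Ce^{A\,\cdot}x_0\|_{(0,\infty)}\le R .$$
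For $R=\infty$, only the order and stability are prescribed.

An *experiment* applies an input $\bar u$ with $\|\bar u\|_{(0,T)}\le1$. It returns $\tilde y=\bar y+e$, where $\bar y$ is the output and $\|e\|_{(0,T)}\le\varepsilon$.

**Assumption 1.** Throughout, $n\ge2$, $T\ge8\tau>0$, and $L:=\log(R/\varepsilon)\in[1,\infty]$.

### 2.2. A data-driven representation and its accuracy

Let $v\equiv\tau^{-1/2}$ be the step of unit energy on $(0,\tau)$, and let $y_v$ be the response to $v$ from rest. On $(0,\tau)$, the trajectories from rest whose input is absolutely continuous and vanishes at $0$ have the image representation
$$\operatorname{col}(u,y)=\operatorname{col}(v,y_v)*\ell,\qquad \ell\in L^1(0,\tau). \tag{1}$$
If $y_v$ is replaced by an estimate $y_v^{\rm est}$, the predicted output is wrong by at most $\|y_v^{\rm est}-y_v\|_{(0,\tau)}\|\ell\|_{L^1}$ in $L^2(0,\tau)$. Approximate identities show that this constant is best possible.

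**Definition 1.** The *optimal accuracy* is
$$\mathcal E=\inf_{\bar u}\ \inf_{\Pi}\ \sup_{\mathcal P(n,R)}\ \sup_{e}\ \|\Pi(\tilde y)-y_v\|_{(0,\tau)},$$
where $\Pi$ ranges over all maps from $L^2(0,T)$ to $L^2(0,\tau)$.

Rescaling time shows that $\mathcal E$ depends on $T$ and $\tau$ only through $\tau/T$. The static plants $y=\pm\varepsilon u$ can both return $\tilde y=0$, and the estimate $0$ has error at most $R$. Hence
$$\varepsilon\le\mathcal E\le R. \tag{2}$$

Our upper bounds for $\mathcal E$ use the *delayed step*: $\bar u=0$ on $(0,T-\tau)$ and $\bar u=\tau^{-1/2}$ on $(T-\tau,T)$.

## 3. Image representation from noisy data

In this section, put
$$\nu=\min\{n,L\},\qquad Y=\sqrt{n\nu\tau/T}.$$

### 3.1. Annihilating filters

A *mode space of order $N$* is the space $\mathcal V$ of complex solutions of $P(\frac{d}{dt})f=0$, where $P$ has degree $N$ and all its roots in $\operatorname{Re}s<0$. The free response of a plant in $\mathcal P(n,R)$ lies in a mode space of order $n$. In convolutions, elements of $\mathcal V$ are restricted to $(0,\infty)$.

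Fix $\theta>0$. Choose an orthonormal basis $\psi_1,\psi_2,\dots$ of $L^2(0,\theta)$ whose first $N$ elements span $\{t\mapsto\overline{f(-t)}:f\in\mathcal V\}$. Since $\mathcal V$ is shift-invariant,
$$\psi_k*f=0\ \text{ on }(\theta,\infty)\qquad(f\in\mathcal V,\ k>N). \tag{3}$$
Put $\Lambda(\omega)=\theta^{-1}\sum_{k\le N}|\hat\psi_k(i\omega)|^2$. The identities of Parseval and Plancherel give
$$1-\Lambda(\omega)=\frac1\theta\sum_{k>N}|\hat\psi_k(i\omega)|^2,\qquad \int_{\mathbb R}\Lambda=\frac{2\pi N}{\theta}. \tag{4}$$

We use Akhiezer's factorization theorem [20, Thm. 7.5.1] in the following form. Let $q\not\equiv0$ be entire of exponential type $\theta$, and bounded and nonnegative on $\mathbb R$. Then there is a filter $g$ supported in $[0,\theta]$ such that $|\hat g(i\omega)|^2=q(\omega)$ and $\hat g$ is outer. If $q\le1$, the Poisson formula gives
$$\log|\hat g(s)|\ge\frac{1}{2\pi\operatorname{Re}s}\int_{\mathbb R}\log q . \tag{5}$$

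**Lemma 2.** *Let $\mathcal V$ be a mode space of order $N$, let $\theta>0$, and put $\gamma=KN\min\{N,L\}/\theta$. There is a filter $g_0$ supported in $[0,\theta]$ with*
$$e^{-\gamma/\operatorname{Re}s}\le|\hat g_0(s)|\le1\qquad(\operatorname{Re}s>0)$$
*such that $\|g_0*f\|_{(\theta,\infty)}\le1$ for all $f\in\mathcal V$ with $\|f\|_{(0,\infty)}\le e^L$. If such an $f$ also satisfies $\|f\|_{(0,\theta)}\le1$, then*
$$\|f\|_{(\theta,\theta+\tau)}\le2e^{2\sqrt{\gamma\tau}}. \tag{6}$$

*Proof.* Suppose first that $L\ge N$. Let $g_1$ be the factor of $q(\omega)=1-\operatorname{sinc}^2(\theta\omega/2N)$, where $\operatorname{sinc}x=(\sin x)/x$. It is supported in $[0,\theta/N]$, and $\hat g_1(0)=0$. By (5),
$$|\hat g_1(s)|\ge\exp\big(-KN/(\theta\operatorname{Re}s)\big).$$
Put $\hat g_0(s)=\prod_j\hat g_1(s-\lambda_j)$, where $\lambda_1,\dots,\lambda_N$ are the roots of $P$. The bounds on $\hat g_0$ follow from $\operatorname{Re}(s-\lambda_j)\ge\operatorname{Re}s$. Since $P$ divides $\hat g_0$, we have $g_0*f=0$ on $(\theta,\infty)$.

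Now let $L<N$ and $\delta=e^{-L}$. Let $g_0$ be the factor of $q=1-(1-\delta^2)\Lambda$. Concavity of the logarithm gives $\log q\ge-2L\Lambda$, so (4) and (5) give the bounds on $\hat g_0$. Put $\beta=\sqrt{(1-\delta^2)/\theta}$. By (4), the column
$$\Theta=\hat g_0^{-1}\operatorname{col}(\delta,\beta\hat\psi_{N+1},\beta\hat\psi_{N+2},\dots)$$
defines a causal isometry. Causality gives $\|\Theta z\|_{(0,\theta)}\le\|z\|_{(0,\theta)}$, and therefore $\|z\|_{(\theta,\infty)}\le\|\Theta z\|_{(\theta,\infty)}$. For $z=g_0*f$, equation (3) shows that $\Theta z=\operatorname{col}(\delta f,0,0,\dots)$ on $(\theta,\infty)$. Thus $\|g_0*f\|_{(\theta,\infty)}\le1$.

For (6), split $f=f_1+f_2$ at time $\theta$. The signal $g_0*f_2$ vanishes before $\theta$ and equals $g_0*f-g_0*f_1$ afterwards, so its norm is at most $2$. Dividing by $\hat g_0$ on the line $\operatorname{Re}s=\sigma$ gives $\|f\|_{(\theta,\theta+\tau)}\le2e^{\sigma\tau+\gamma/\sigma}$. Take $\sigma=\sqrt{\gamma/\tau}$. ∎

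### 3.2. A convex program

Let $\mathcal G$ be the affine space of real filters $g$ such that $g-\delta_0$ is supported in $[\tau,T/2]$, where $\delta_0$ is the Dirac measure. These filters leave the delayed step unchanged on $(0,T)$. We choose one that makes the filtered output small before the step, by minimizing the convex functional
$$J(g)=\|g*\tilde y\|_{(T/2,T-\tau)}+\varepsilon\|\hat g\|_\infty .$$

**Theorem 3.** *Apply the delayed step to a plant in $\mathcal P(n,R)$. Let $g\in\mathcal G$ satisfy $J(g)\le2\inf_{\mathcal G}J$, and put $y_v^{\rm est}(t)=(g*\tilde y)(T-\tau+t)$. Then*
$$\|y_v^{\rm est}-y_v\|_{(0,\tau)}\le K\varepsilon e^{KY}.$$

*Proof.* Let $f$ be the free response. On $(T/2,\infty)$, the signal $g*f$ belongs to the same mode space as $f$, and
$$\|g*f\|_{(T/2,T-\tau)}\le J(g),\qquad\|g*f\|_{(T/2,\infty)}\le R\|\hat g\|_\infty\le e^LJ(g).$$
The estimation error is the restriction of $g*f+g*e$ to $(T-\tau,T)$. By (6) with $\theta=T/2-\tau\ge T/4$, its norm is at most $Ke^{KY}J(g)$. It remains to show that $\inf_{\mathcal G}J\le K\varepsilon e^{KY}$.

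Take $g_0$ from Lemma 2 with $N=n$ and $\theta=T/4$, so that $\|g_0*f\|_{(T/4,\infty)}\le\varepsilon$. Let $k$ be the causal distribution with Laplace transform $1/\hat g_0$. Fix $\chi\in C_c^\infty(-2,2)$ equal to one near $[0,1]$, and put $k_1=\chi(\cdot/\tau)k$.

The distribution $k_1$ is the product of $e^{-\sigma t}k$ and $e^{\sigma t}\chi(t/\tau)$. The Fourier transform of the first factor is bounded by $e^{\gamma/\sigma}$. That of the second has $L^1$ norm at most $K(1+\sigma\tau)e^{2\sigma\tau}$. With $\sigma=\sqrt{\gamma/\tau}$, we get $\|\hat k_1\|_\infty\le Ke^{KY}$.

The filter $k_1*g_0$ is supported in $[0,T/4+2\tau]\subset[0,T/2]$, and it differs from $\delta_0$ only on $[\tau,\infty)$. Its real part therefore lies in $\mathcal G$. At this filter, $J$ is at most $3\varepsilon\|\hat k_1\|_\infty$. ∎

### 3.3. Indistinguishable plants

The lower bounds use trajectories that *end* at rest. Such a trajectory reveals the function $h(t)=Ce^{At}B$ only at negative times.

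**Lemma 4.** *For $j=1,2$, let $(A_j,B_j,C_j,D_j)$ be stable systems of order at most $n$, and put $h_j(t)=C_je^{A_jt}B_j$ for $t\in\mathbb R$. Suppose that*
$$|D_j|+\int_{-T}^\infty|h_j|\le R,\qquad|D_1-D_2|+\int_{-T}^0|h_1-h_2|\le2\varepsilon .$$
*If $S$ is the difference of their unit step responses, then $\mathcal E\ge\frac12\tau^{-1/2}\|S\|_{(0,\tau)}$.*

*Proof.* Given $\bar u$, start system $j$ at $x_{0,j}=-\int_0^Te^{-A_jr}B_j\bar u(r)\,dr$. Its free response is $-\int_0^Th_j(t-r)\bar u(r)\,dr$. By Young's inequality, both plants lie in $\mathcal P(n,R)$. Their outputs are
$$\bar y_j(t)=D_j\bar u(t)-\int_t^Th_j(t-r)\bar u(r)\,dr ,$$
so $\|\bar y_1-\bar y_2\|_{(0,T)}\le2\varepsilon$. Both plants can return $\tilde y=(\bar y_1+\bar y_2)/2$. The triangle inequality gives the claim. ∎

### 3.4. The required length

**Theorem 5.** *Under Assumption 1,*
$$c\,\varepsilon\,e^{c\min\{L,Y\}}\le\mathcal E\le K\varepsilon\,e^{K\min\{L,Y\}} .$$
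*In particular, $T\ge n\nu\tau$ implies $\mathcal E\le K\varepsilon$. Conversely, if $\mathcal E\le\mathcal A\varepsilon$ for some $\mathcal A\ge1$ with $K(1+\log\mathcal A)\le L$, then*
$$T\ge\frac{c\,n\nu\tau}{(1+\log\mathcal A)^2}.$$

*Proof.* The upper bound follows from Theorem 3 and (2). For the lower bound, note that $Y\le n$, so $\min\{L,Y\}=\min\{\nu,Y\}$. By (2), we may assume $\nu\ge4$. Let $k=\lfloor\nu/4\rfloor$, and let $d$ be the largest odd integer with $4kd\le n$. Then $k\ge\nu/8$ and $12kd>n$.

Let $p$ be the polynomial of degree $k$ given by the Fejér kernel,
$$p(\cos\alpha)=\Big(\frac{\sin((k+1)\alpha/2)}{(k+1)\sin(\alpha/2)}\Big)^2 .$$
On $(0,\pi)$, the derivative of the right side is bounded in modulus by $K\min\{k,1/(k\alpha^2)\}$. Hence $p$ has total variation at most $K$ on $[-1,1]$. Moreover, $p(\cosh\alpha)$ is the square of the mean of $e^{j\alpha}$ over $j=-k/2,-k/2+1,\dots,k/2$. Thus $p$ increases on $[1,\infty)$, and
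$$e^{k\alpha/2}/16\le p(\cosh\alpha)\le e^{k\alpha}\qquad(\alpha\ge0). \tag{7}$$

With the Chebyshev polynomial $\mathsf T_d$, define
$$q(t)=\frac1{2d}\int_0^{\sin(\pi t/2T)}\frac{\mathsf T_d(r)^2}{r^2}\,dr,\qquad S_0(t)=e^{-t/T}p\big(1+q(t)\big).$$
We have $|\mathsf T_d(r)|\le\min\{1,d|r|\}$ on $[-1,1]$, and $|\mathsf T_d(r)|\ge2d|r|/\pi$ for $|r|\le1/d$. Hence $|q|\le1$, and $q(t)\ge\frac15\min\{1,dt/T\}$ on $[0,T]$. Also, $q\le0$ on $[-T,0]$, and $q$ is monotone between consecutive odd multiples of $T$. It follows that
$$|S_0(0)|+\int_{-T}^0|S_0'|\le K,\qquad|S_0(0)|+\int_{-T}^\infty|S_0'|\le K4^k\le Ke^L .$$

The function $S_0$ is a real sum of at most $2k(2d-1)+1\le n$ exponentials, each with decay rate $1/T$. So it is the step response of a stable system of order at most $n$, with $D=S_0(0)$ and $h=S_0'$. Lemma 4 applies to the two systems with step responses $\pm(\varepsilon/K)S_0$.

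By (7) and $\operatorname{arcosh}(1+q)\ge\sqrt q$ for $0\le q\le1$, we have on $[\tau/2,\tau]$
$$S_0\ge c\exp\Big(ck\sqrt{\min\{1,d\tau/T\}}\Big)\ge c\,e^{c\min\{\nu,Y\}} .$$
This proves the lower bound. The last two assertions follow by solving for $T$. ∎

**Remark 6.** Lemma 4 holds unchanged for any number of experiments of length $T$, each with its own unknown initial state and its own error of norm at most $\varepsilon$. So do all our lower bounds. The two plants in the last proof can both return $\tilde y=0$. Hence the lower bound of Theorem 5 also holds when $\bar u$ is generated by deterministic feedback from $\tilde y$.

## 4. The exact exponent

### 4.1. An elliptic integral

For $N>0$ and $0<L<\infty$, define $0<a<b$ by
$$\int_0^1\sqrt{\frac{b^2-a^2y^2}{1-y^2}}\,dy=\frac{\pi N}2,\qquad\int_1^{b/a}\sqrt{\frac{b^2-a^2y^2}{y^2-1}}\,dy=L . \tag{8}$$
After division by $\sqrt{b^2-a^2}$, the first integral increases with $a/b$ and the second decreases. The ratio of the second to the first runs from $\infty$ to $0$, so (8) has a unique solution. It satisfies $N\le b\le\pi N/2$. For $L=\infty$, we take the limiting values $a=0$ and $b=N$. Put
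$$\sigma(t)=\sqrt{\frac{(b^2-a^2(1+t)^2)_+}{t(2+t)}},\qquad X_{N,L}(x)=\int_0^x\sigma(t)\,dt . \tag{9}$$
The same integrals occur in the asymptotics of prolate spheroidal functions [21].

The function $X_{N,L}$ is concave, at most $L$, and homogeneous of degree one in $(N,L)$. As $L\to\infty$, it converges to
$$X_{N,\infty}(x)=N\operatorname{arcosh}(1+x).$$
Since $\sqrt t\,\sigma(t)$ is nonincreasing, we have for $\lambda\ge1$
$$X_{N,L}(\lambda x)\le\sqrt\lambda\,X_{N,L}(x),\qquad X_{N,L}(x)\le\sqrt{2x(b^2-a^2)} . \tag{10}$$

### 4.2. Extrapolation and optimal accuracy

The next two propositions are proved in Appendices A and B.

**Proposition 7.** *Let $f$ lie in a mode space of order $N\ge2$, and let $0<\tau\le\theta$. If $\|f\|_{(0,\theta)}\le1$ and $\|f\|_{(0,\infty)}\le e^L$, then*
$$\|f\|_{(\theta,\theta+\tau)}\le KN^{3/2}\exp X_{N,L}(2\tau/\theta).$$

**Proposition 8.** *For every $\eta\in(0,1)$,*
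$$\log(\mathcal E/\varepsilon)\ge(1-\eta)X_{2n,L}(2\tau/T)-K_\eta\log n .$$

Together they give the following result.

**Theorem 9.** *Under Assumption 1, for every $\eta\in(0,1)$,*
$$(1-\eta)\,X_{2n,L}\Big(\frac{2\tau}T\Big)-K_\eta\log n\ \le\ \log\frac{\mathcal E}\varepsilon\ \le\ X_{2n,L}\Big(\frac{2\tau}{T-\tau}\Big)+K\log n .$$
*The upper bound is achieved by applying the delayed step and predicting with any plant in $\mathcal P(n,R)$ that is consistent with the data.*

*Proof.* Only the upper bound remains. Let $f$ be the difference of the free responses of the true plant and the chosen plant. It lies in a mode space of order $2n$, and
$$\|f\|_{(0,T-\tau)}\le2\varepsilon,\qquad\|f\|_{(0,\infty)}\le2R .$$
The two outputs also differ by at most $2\varepsilon$ on $(T-\tau,T)$. So the prediction error is at most $2\varepsilon+\|f\|_{(T-\tau,T)}$. Apply Proposition 7 to $f/2\varepsilon$. ∎

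**Corollary 10.** *Write $X=X_{2n,L}(2\tau/T)$. Along any sequence of parameters with $\tau/T\to0$ and $X/\log n\to\infty$,*
$$\log(\mathcal E/\varepsilon)=(1+o(1))X .$$
*Along such a sequence:*

1. *if $L/n\to\infty$, then $X\sim4n\sqrt{\tau/T}$;*
2. *if $L/n\to0$ and $n\tau/(TL)\to0$, then $X\sim4\sqrt{nL\tau/T}$.*

*Proof.* The first claim follows from Theorem 9 and (10). By (9), $X\sim2\sqrt{(b^2-a^2)\tau/T}$ whenever $\tau/T=o(\min\{1,b/a-1\})$. If $L/n\to\infty$, then $a/b\to0$ and $b\sim2n$. If $L/n\to0$, then $a/b\to1$, and (8) gives $b\sim\pi n$ and $b-a\sim2L/\pi$. ∎

### 4.3. Discussion

In both cases of Corollary 10, a noise amplification $\mathcal A=\mathcal E/\varepsilon$ corresponds to the length
$$T\sim\frac{16\,n\min\{n,L\}\,\tau}{\log^2\mathcal A}.$$
No choice of input, differentiator or regularization improves the constant $16$. In particular, this limit applies to the random splines and algebraic differentiators of [3].

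**Remark 11.** With $n$ experiments, the upper bound in Theorem 9 holds with $T$ in place of $T-\tau$. The exponent is then exact for fixed $\tau/T$ as well.

To see this, let $\Delta=\tau/n$ and apply the step in experiment $j$ at time $T-j\Delta$. Measure time from the step. Choose a system and initial states in the class that are consistent with all the data. Let $f_j$ be the difference of the free responses in experiment $j$, and put $f_0=0$.

Then $f_j-f_{j-1}$ has norm at most $4\varepsilon$ on $(j\Delta-T,(j-1)\Delta)$, an interval of length $T-\Delta$. Its norm on $(j\Delta-T,\infty)$ is at most $4R$. Proposition 7 and summation over $j$ give
$$\|f_n\|_{(0,\tau)}\le K\varepsilon n^{5/2}\exp X_{2n,L}\big(2\tau/(T-\Delta)\big).$$
By (10), removing $\Delta$ changes the exponent by $O(1)$. The prediction error is at most $2\varepsilon+\|f_n\|_{(0,\tau)}$.

## 5. Conclusion and outlook

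For stable single-input single-output plants in an unknown state, and for $\varepsilon\ll R$, prediction at the noise level needs an experiment of length of order $\tau n\min\{n,\log(R/\varepsilon)\}$. A delayed step and a convex program attain this order. In the range of Corollary 10, the optimal exponent is the elliptic integral (9).

Several questions remain open.

- For one experiment and fixed $\tau/T$, our two exponents differ by a factor of up to $\sqrt{T/(T-\tau)}$.
- The sharp exponent is attained by a nonconvex fit. The convex program is optimal only up to a constant factor in $T$, and we have not analyzed its discretization.
- Multivariable plants can be treated entry by entry with one experiment per input. The optimal length of a single multi-input experiment is not determined here.

## Appendix A. The extrapolation inequality

We may assume $L<\infty$. The case $L=\infty$ follows by letting $L\to\infty$, since each $f$ has finite energy.

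### A.1. The extremal profile

Let $\mathsf P_\sigma$ denote convolution with the Poisson kernel $\sigma/(\pi(\sigma^2+\omega^2))$. For $\operatorname{Re}s>0$, define
$$W(s)=\sqrt{\frac{s^2+b^2}{s^2+a^2}},\qquad U(s)=\int_s^\infty(W(z)-1)\,dz ,$$
with $W>0$ on the positive real axis. The boundary value $W(i\omega)$ is positive for $|\omega|<a$ and for $|\omega|>b$. For $a<\omega<b$, it equals $-i\sqrt{(b^2-\omega^2)/(\omega^2-a^2)}$.

Substitute $\omega=ay$ in (8). We find that $\varphi_0(\omega)=\operatorname{Re}U(i\omega)$ is even, equals $L$ on $[0,a]$, decreases on $[a,b]$, and vanishes beyond $b$. Since $U$ is bounded,
$$\operatorname{Re}U(\sigma+i\omega)=\mathsf P_\sigma\varphi_0(\omega)\le U(\sigma). \tag{11}$$
The first equation of (8) gives, for $r\ge a$,
$$\frac{d}{d\sigma}\Big|_{\sigma=0+}\int_{-r}^r\mathsf P_\sigma\varphi_0=\int_{-r}^r\big(1-\operatorname{Re}W(i\omega)\big)\,d\omega\le2r-\pi N. \tag{12}$$

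The convex function $\sigma\mapsto\sigma t+U(\sigma)$ on $[0,\infty)$ is minimal at the point $\sigma(t)$ of (9). Its minimum has derivative $\sigma(t)$ with respect to $t$ and tends to $0$ as $t\to0$. Hence
$$X_{N,L}(t)=\min_{\sigma\ge0}\big(\sigma t+U(\sigma)\big). \tag{13}$$

**Lemma 12.** *Let $\varphi:\mathbb R\to[0,L]$ be continuous with compact support. Suppose that every measurable $E\subset\{\varphi>0\}$ satisfies*
$$\liminf_{\sigma\downarrow0}\frac1\sigma\int_E(\mathsf P_\sigma\varphi-\varphi)\ge|E|-\pi N .$$
*Then $\mathsf P_\sigma\varphi\le U(\sigma)$ on $\mathbb R$ for all $\sigma>0$.*

*Proof.* Let $\varphi^*$ be the symmetric decreasing rearrangement of $\varphi$, and put $I(r)=\int_{-r}^r(\varphi^*-\varphi_0)$. We claim that $I\le0$.

Suppose not. We have $I\le0$ on $[0,a]$, and $I$ is nonincreasing for $2r\ge|\{\varphi>0\}|$. So $I$ attains a positive maximum $m_0$ at some $r>a$ with $2r\le|\{\varphi>0\}|$. Choose $E\subset\{\varphi>0\}$ with $|E|=2r$ and $\int_E\varphi=\int_{-r}^r\varphi^*$.

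Riesz's rearrangement inequality [22, Thm. 3.7] gives $\int_E\mathsf P_\sigma\varphi\le\int_{-r}^r\mathsf P_\sigma\varphi^*$. The function $\mathsf P_\sigma1_{[-r,r]}$ is symmetric decreasing, with maximum $\frac2\pi\arctan(r/\sigma)$. Decomposing it into its level sets gives
$$\int_E\mathsf P_\sigma\varphi-\int_{-r}^r\mathsf P_\sigma\varphi_0\le\frac{2m_0}\pi\arctan\frac r\sigma .$$
Both sides equal $m_0$ at $\sigma=0$. By the hypothesis and (12), the lower right derivative of the left side at $0$ is nonnegative. The right side has derivative $-2m_0/(\pi r)<0$. This contradiction proves the claim.

The Hardy–Littlewood inequality and a level set decomposition of the Poisson kernel now give
$$\mathsf P_\sigma\varphi(\omega)\le\mathsf P_\sigma\varphi^*(0)\le\mathsf P_\sigma\varphi_0(0)=U(\sigma).\qquad∎$$

### A.2. Proof of Proposition 7

Rescale so that $\theta=2$, and assume $f\ne0$. Replace $f$ by $e^{-t}f(t)$, which changes the conclusion by a factor of at most $e^4$. Let $G$, $F$ and $G_0$ be the Laplace transforms of $f$, $f(\cdot+2)$ and $f1_{(0,2)}$. Then
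$$G_0=G-e^{-2s}F .$$
The functions $F$ and $G$ are strictly proper and rational, with a common stable denominator $P$ of degree $N$. On the imaginary axis, the damping factor and the Cauchy–Schwarz inequality give
$$|F|,|G|\le e^L,\qquad|G_0|,|G_0'|\le1 .$$
In particular, $|F|$ and $|G|$ differ there by at most one. Define
$$\varphi(\omega)=\Big(\tfrac12\log|F(i\omega)G(i\omega)|-\log4N\Big)_+ .$$
This function is continuous, has compact support, and is at most $L$. Where it is positive, $|F|,|G|\ge2N$. Let $E\subset\{\varphi>0\}$ be measurable.

*Step 1: $F/G$ winds like a time shift on $E$.* From $F/G=e^{2s}(1-G_0/G)$, we obtain on $E$
$$\Big|\frac d{d\omega}\arg\frac FG\Big|\ge2-\frac1N-2\Big|\frac d{d\omega}\frac1G\Big| .$$
The real and imaginary parts of $1/G(i\omega)$ are rational functions of degree at most $2N$. On $E$, each takes values in an interval of length $1/N$. So the modulus of each derivative has integral at most $2$ over $E$. Therefore
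$$\frac12\int_E\Big|\frac d{d\omega}\arg\frac FG\Big|\ge\Big(1-\frac1{2N}\Big)|E|-4. \tag{14}$$

*Step 2: comparison with $\varphi_0$.* For $z\in\mathbb C$, the Poisson integral of $\log|i\omega-z|$ is
$$\tfrac12\log\big((\sigma+|\operatorname{Re}z|)^2+(\omega-\operatorname{Im}z)^2\big).$$
Its derivative at $\sigma=0$ is $|\frac d{d\omega}\arg(i\omega-z)|$, whose integral over $\mathbb R$ is at most $\pi$.

Apply this to the roots of $P$ and of the two numerators. None of them has the form $i\omega$ with $\omega\in\overline E$, so the difference quotients converge uniformly on $E$. Moreover, $\varphi\ge\frac12\log|FG|-\log4N$ everywhere, with equality on $E$. Together with (14), this gives
$$\liminf_{\sigma\downarrow0}\frac1\sigma\int_E(\mathsf P_\sigma\varphi-\varphi)\ge\Big(1-\frac1{2N}\Big)|E|-4-\pi N .$$

Put $\alpha=\pi N/(\pi N+4)$ and $\kappa=\alpha^{-1}(1-\frac1{2N})^{-1}\le1+K/N$. Then $\alpha\varphi(\kappa\,\cdot)$ satisfies the hypothesis of Lemma 12. Hence
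$$\mathsf P_{\kappa\sigma}\varphi\le\kappa U(\sigma)\qquad(\sigma>0). \tag{15}$$

*Step 3: an $L^2$ bound.* Split $f=f_1+f_2$ at time $2$. By (3), $\|\psi_k*f_2\|_{(0,\infty)}\le\|\psi_k*f_1\|_{(0,\infty)}$ for $k>N$. Summing the squares and using (4) gives
$$\int(1-\Lambda)|F|^2\,d\omega\le\int|G_0|^2\,d\omega\le2\pi .$$
The set $\{\Lambda>1/2\}$ has measure at most $2\pi N$, and $|F|e^{-\varphi}\le KN$ everywhere. Thus
$$\int|F|^2e^{-2\varphi}\,d\omega\le KN^3 .$$

Divide $F$ by the outer function with boundary modulus $e^\varphi$. The quotient has Hardy space norm at most $KN^{3/2}$. By (15), the $L^2$ norm of $F$ on the line $\operatorname{Re}s=\kappa\sigma$ is at most $KN^{3/2}e^{\kappa U(\sigma)}$. Therefore
$$\|f\|_{(2,2+\tau)}\le KN^{3/2}e^{\kappa(\sigma\tau+U(\sigma))}.$$
Take the infimum over $\sigma$ and use (13). By (10), $X_{N,L}(\tau)\le KN$, so the factor $\kappa$ only changes the constant. ∎

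## Appendix B. Plants that attain the exponent

We prove Proposition 8 with $5\eta$ in place of $\eta$, for $\eta\le1/10$.

Since $\mathcal E$ increases with $R$, we may assume $L<\infty$. We may also assume that $n$ is even. Otherwise, multiply $n$ and $L$ by $(n-1)/n$. This shrinks the class and, by homogeneity and (10), changes the exponent by $O(1)$. The argument below only uses $L>0$.

Put $N=2n$, $x=2\tau/T$ and $X=X_{N,L}(x)$. By (2), we may assume $X\ge K_\eta\log N$ with $K_\eta$ as large as needed. Rescale time so that $T=2-2\eta$ and $\tau=(1-\eta)x$.

*Step 1: the poles.* Let $\mu$ be the measure on $[-a,a]$ with density $W(i\omega)/\pi\ge1/\pi$. By (8), it has mass $N$. Divide $[-a,a]$ into $N$ intervals of mass one. Each has length at most $\pi$. Their barycenters $\omega_1,\dots,\omega_N$ form $n$ pairs $\pm\omega_j$. Define
$$H(s)=|\operatorname{Re}s|-\mathsf P_{|\operatorname{Re}s|}\varphi_0(\operatorname{Im}s),$$
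$$\rho(s)=\sum_j\log|s-i\omega_j|-\int\log|s-i\omega|\,d\mu(\omega).$$

The distributional Laplacian of $H$ is the measure $2\operatorname{Re}W(i\omega)\,d\omega$ on the imaginary axis. On the simply connected domain $\Omega=\mathbb C\setminus\{i\omega:|\omega|\ge b\}$, it equals $2\pi\mu$. So there is a holomorphic function $\Psi$ on $\Omega$, real on $\mathbb R$, with
$$\log|\Psi|=H+\rho .$$
It has simple zeros at the points $i\omega_j$ and no others. It extends continuously to both sides of the two cuts. We have
$$|\rho(s)|\le2\log(1+2a)\quad\text{for }|\operatorname{Re}s|\ge1, \tag{16}$$
$$|\Psi|\ge1\ \text{ on the cuts},\qquad|\Psi'(i\omega_j)|\ge e^{-L}/\pi . \tag{17}$$

For (16), bound $|\rho(s)|$ by the total variation of $\omega\mapsto\log|s-i\omega|$ on $[-a,a]$. For (17), note that $H=0$ on the cuts and $H(i\omega_j)=-L$. By Jensen's inequality, each interval not containing the point of evaluation contributes a nonnegative amount to $\rho$. The interval containing $\omega_j$ contributes at least $-\log\pi$ to $\log|\Psi'(i\omega_j)|$.

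*Step 2: the impulse response.* Put
$$m(s)=\Big(\frac{1-e^{-\eta s}}{\eta s}\Big)^2,\qquad Q(s)=\frac{e^sm(s)}{\Psi(s)},\qquad h(t)=\sum_j\operatorname*{Res}_{s=i\omega_j}e^{st}Q(s).$$
By (17), $h$ is a real sum of $N$ exponentials whose coefficients have modulus at most $\pi e^L$.

Apply the residue theorem in $\Omega\cap\{|\operatorname{Re}s|<1\}$. It gives $h=h_+-h_-+h_0$, where
$$h_\pm(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\pm1}e^{st}Q(s)\,ds$$
and $h_0$ collects the integrals along the cuts. By (17),
$$|h_0(t)|\le\frac1\pi\int|m(i\omega)|\,d\omega=\frac2\eta\qquad(t\in\mathbb R).$$

On $\operatorname{Re}s\ge1$, we have $Q(s)=O(|s|^{-2})$. On $\operatorname{Re}s\le-1$, we have $Q(s)=O(e^{T\operatorname{Re}s}|s|^{-2})$. Moving the lines of integration to infinity shows that $h_+(t)=0$ for $t\le0$ and $h_-(t)=0$ for $t\ge-T$. Thus
$$|h|\le2/\eta\ \text{ on }[-T,0],\qquad|h-h_+|\le2/\eta\ \text{ on }[0,\infty). \tag{18}$$
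The Laplace transform of $h_+$ is $Q$. By (11) and (16), for every $\sigma\ge1$,
$$|h_+(t)|\le K_\eta N^2e^{\sigma t+U(\sigma)},\qquad|Q(\sigma)|\ge c\,(N\sigma)^{-2}e^{U(\sigma)}. \tag{19}$$

*Step 3: $h$ is large before time $\tau$.* Let $\bar x=\min\{x,b/a-1\}$, so that $X=X_{N,L}(\bar x)$. For $j=0,\dots,4$, put
$$t_j=(1-(5-j)\eta)\bar x\le\tau,\qquad\sigma_j=\sigma(t_j).$$
For $t\le t_4$, concavity gives $b^2-a^2(1+t)^2\ge\eta(b^2-a^2)$. With (9) and (10), this yields
$$\bar x\sigma_j\ge c_\eta X,\qquad1/\bar x\le KN^2,\qquad\sigma_j\le KN^2 .$$
Since $\sqrt t\,\sigma(t)$ is nonincreasing, $|\sigma(t)-\sigma_2|\ge c\,\sigma_2|t-t_2|/\bar x$ on $[t_1,t_3]$. As $X$ is large, $\sigma_3\ge1$ and $\sigma_2-\sigma_3\ge1$. By (13), for $j=1,3$,
$$X_{N,L}(t_j)-\sigma_2t_j-U(\sigma_2)=\int_{t_2}^{t_j}(\sigma(t)-\sigma_2)\,dt\le-c_\eta X .$$

Use (19) with $\sigma_1$ on $(0,t_1)$ and with $\sigma_3$ on $(t_3,\infty)$. This gives
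$$\int_{(0,t_1)\cup(t_3,\infty)}e^{-\sigma_2t}|h_+(t)|\,dt\le K_\eta N^2e^{U(\sigma_2)-c_\eta X}. \tag{20}$$
By (13) and concavity of $X_{N,L}$,
$$\sigma_2t_0+U(\sigma_2)\ge X_{N,L}(t_0)\ge(1-5\eta)X. \tag{21}$$

Let $\chi$ be the trapezoidal function equal to one on $[t_1,t_3]$ and to zero outside $(t_0,t_4)$. Compare $\int\chi e^{-\sigma_2t}h\,dt$ with $Q(\sigma_2)=\int e^{-\sigma_2t}h_+\,dt$. By (18), they differ by at most the right side of (20) plus $K_\eta e^{-\sigma_2t_0}$. By (19), (21) and $X\ge K_\eta\log N$, this is at most $|Q(\sigma_2)|/2$. Hence
$$\Big|\int\chi(t)e^{-\sigma_2t}h(t)\,dt\Big|\ge cN^{-6}e^{U(\sigma_2)} .$$

Let $S(t)=\int_0^te^{-r}h(r)\,dr$ and $\zeta(t)=\chi(t)e^{(1-\sigma_2)t}$. The last integral equals $-\int_0^\tau S\zeta'$, and $|\zeta'|\le K_\eta N^2e^{-\sigma_2t_0}$. With (21), we obtain
$$\|S\|_{(0,\tau)}\ge c_\eta N^{-8}e^{(1-5\eta)X}.$$

*Step 4: two plants.* Divide the $n$ conjugate pairs of exponentials into two groups of $n/2$ pairs. This writes
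$$\frac{\varepsilon}{K_\eta N}\,e^{-t}h(t)=h_1(t)-h_2(t),$$
where $h_1$ and $h_2$ are impulse responses of real stable systems of order $n$ without feedthrough. For $K_\eta$ large, the coefficient bound $\pi e^L$ and (18) give both hypotheses of Lemma 4. Since $\tau\le1$,
$$\mathcal E\ge c_\eta N^{-9}\varepsilon\,e^{(1-5\eta)X}.\qquad∎$$

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, A note on persistency of excitation, *Systems Control Lett.* 54 (2005), 325–329.

[2] P. Schmitz, T. Faulwasser, P. Rapisarda, K. Worthmann, A continuous-time fundamental lemma and its application in data-driven optimal control, *Systems Control Lett.* 194 (2024), 105950.

[3] A. Othmane, P. Schmitz, K. Worthmann, K. Flaßkamp, A data-based image representation for continuous-time LTI systems, arXiv:2601.21606.

[4] T. Reis, P. Schmitz, K. Worthmann, From data pencils to image representations of continuous-time LTI systems, arXiv:2611.27276.

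[5] J. Coulson, H. van Waarde, J. Lygeros, F. Dörfler, A quantitative notion of persistency of excitation and the robust fundamental lemma, *IEEE Control Syst. Lett.* 7 (2023).

[6] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, F. Allgöwer, A quantitative and constructive proof of Willems' fundamental lemma and its implications, *American Control Conference*, 2023.

[7] M. Wakaiki, Operator-based data embedding for data-driven control of continuous-time systems from noisy data, arXiv:2608.17518.

[8] A. Peregudin, N. T. Dinh, Minimal experiments for robust stabilization: information, spectral geometry, and duration, arXiv:2610.02187.

[9] K. Poolla, A. Tikku, On the time complexity of worst-case system identification, *IEEE Trans. Automat. Control* 39 (1994).

[10] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[11] F. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *St. Petersburg Math. J.* 5 (1994).

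[12] T. Erdélyi, Inequalities for exponential sums, *Sb. Math.* 208 (2017).

[13] X. Chen, E. Price, Estimating the frequency of a clustered signal, *ICALP*, 2019.

[14] R. Zhang, Optimal extrapolation bounds for sparse Fourier sums, preprint, 2026 (cited from memory; not used in the proofs).

[15] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky, Adaptive recovery of signals by convex optimization, *COLT*, 2015.

[16] D. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, preprint, 2024.

[17] M. Simchowitz, R. Boczar, B. Recht, Learning linear dynamical systems with semi-parametric least squares, *COLT*, 2019.

[18] V. Ferone, B. Volzone, Symmetrization for fractional elliptic problems: a direct approach, *Arch. Ration. Mech. Anal.* 239 (2021).

[19] V. Totik, *Weighted Approximation with Varying Weight*, Springer, 1994.

[20] R. P. Boas, *Entire Functions*, Academic Press, 1954.

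[21] D. Slepian, Some asymptotic expansions for prolate spheroidal wave functions, *J. Math. and Phys.* 44 (1965).

[22] E. H. Lieb, M. Loss, *Analysis*, 2nd ed., AMS, 2001.
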